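\documentclass[10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\YN}{Y_N}

\begin{document}

\title{Random Cable-Trench Instances in a Disc: Polynomially Many Non-dominated Points for Euclidean but Not for Manhattan Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bi-objective cable-trench problem asks for the best compromises between the length of a spanning tree and the sum of its root distances. In the worst case, it has exponentially many non-dominated points. We ask whether this persists when the $n+1$ vertices are random points in the plane and the edge costs are their exact $\ell_p$-distances. The classical smoothed bounds do not apply, since the costs are dependent and are shared by both objectives.

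The answer depends on $p$. For fixed $1<p<\infty$, any graph fixed in advance, and independent points with densities at most $\phi$ on $[-1,1]^2$, there are at most $(n\phi/\theta)^{O(1)}$ non-dominated points with probability at least $1-\theta$. For $p\in\{1,\infty\}$, the complete graph on uniform points in a disc has at least $2^{\sqrt n/\operatorname{polylog} n}$ non-dominated points with high probability. For these two norms and uniform points in a square, with edges only between points at distance at most $4\sqrt{\ln n/n}$, the lower bound rises to $2^{n/\operatorname{polylog} n}$. No planar point set has more than $2^{O(n)}$ for these norms.

\bigskip
\emph{Keywords: multi-objective optimization, cable-trench problem, intractability, smoothed analysis, random geometric instances}
\end{abstract}

\section{Problem Formulation}
\subsection{Cable-Trench Problem}

A minimum spanning tree is the cheapest way to connect a set of sites, while a shortest path tree gives every site the best access to a central one. Each is easy to compute, but one tree can rarely serve both purposes. \citet{KRY} quantify this trade-off, and \citet{Vasko} turn it into the \emph{cable-trench problem}. Here a trench is dug along each tree edge, and every vertex receives its own cable from the root. \citet{LS} treat the two resulting costs as separate objectives.

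\begin{definition}[BCTP, cf.~\citealt{LS}]
Let $G=(V,E)$ be a graph with $V=\{v_0,\dots,v_n\}$, root $v_0$ and edge costs $c_e\ge0$. The \emph{load} $f_T(e)$ of an edge $e$ in a spanning tree $T$ is the number of vertices whose root path in $T$ uses $e$. In particular, $f_T(e)>0$ if and only if $e\in T$. The \emph{bi-objective cable-trench problem} (BCTP) minimizes the cable cost and the trench cost,
\[
c_\gamma(T)=\sum_{e\in T}f_T(e)\,c_e,\qquad c_\tau(T)=\sum_{e\in T}c_e .
\]
We write $F_T=(c_\gamma(T),c_\tau(T))$.
\end{definition}

Most earlier work concerns weighted sums of the two costs. \citet{BPR} exclude an approximation scheme unless $\mathrm P=\mathrm{NP}$. For metric instances, \citet{FHS} obtain the factor $1+1/\sqrt2$, which \citet{Perner} lowers to $1.698$. For the bi-objective problem, \citet{LS} prove \emph{intractability}: a windmill graph with exponentially growing costs has $2^{n/2}$ non-dominated points. They also run experiments on random locations in the plane, with Euclidean and with Manhattan distances, and find small non-dominated sets in both cases. This raises the question of whether intractability needs specially chosen costs.

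For many other problems, smoothed analysis \citep{ST} answers this question. \citet{BV} and \citet{BRV} show that a bi-objective binary program has polynomially many non-dominated points in expectation if one objective is linear with independent random coefficients of bounded density and the other is fixed in advance. \citet{RT}, \citet{MO} and \citet{BR} extend this to any fixed number of objectives. Polynomial lower bounds are given by \citet{BGRR}.

These results do not cover random geometric cable-trench instances, for two reasons. First, the same coefficients occur in both objectives, so neither objective can be fixed while the other remains random. Second, up to $\binom{n+1}{2}$ coefficients are functions of only $2n+2$ coordinates. The survey of \citet{Roeglin} names metric structure and correlation between objectives as features of applications that the standard model leaves out.

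In this work, we bound the size of the non-dominated set in the presence of both dependencies. Section~\ref{sec:model} defines the random model, and Section~\ref{sec:results} states the results. Section~\ref{sec:upper} proves a polynomial bound, valid with high probability, for planar $\ell_p$-distances with $1<p<\infty$. Section~\ref{sec:lower} shows that no such bound holds for $p\in\{1,\infty\}$, even for uniform points in a disc.

\subsection{Bi-Objective Cable-Trench Problem with Random Locations}\label{sec:model}

A feasible tree $T$ is \emph{efficient} if no feasible tree $T'$ satisfies $F_{T'}\le F_T$ componentwise with $F_{T'}\neq F_T$. The outcome vectors of the efficient trees form the \emph{non-dominated set} $\YN$. A minimizer of a weighted sum with positive weights is efficient, and its outcome vector is called \emph{supported}.

We draw the locations as in the smoothed analysis of 2-Opt by \citet{ERV}.

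\begin{definition}
Let $n\ge3$ and $\phi\ge1$. Locations $x=(x_v)_{v\in V}$ are \emph{$\phi$-smooth} if they are independent and each has a density on $[-1,1]^2$ bounded by $\phi$. The cost of an edge $uv$ is $\|x_u-x_v\|_p$. For $\rho\in(0,\infty]$, the graph $G_\rho$ joins all pairs at Euclidean distance at most $\rho$. Thus $G_\infty$ is the complete graph.
\end{definition}

The root is one of the random points, and costs are not rounded. If no tree is feasible, then $\YN=\emptyset$. A norm without an index is Euclidean. Implicit constants may depend on $p$. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$.

\section{Theoretical Results}
\subsection{Differences Between the Norms}\label{sec:results}

In the windmill graph, every blade exchanges trench cost for cable cost at the same rate. One might expect noise to destroy such a coincidence. The next example shows that Manhattan distances can preserve it. We write
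\[
|uw|=\|u-w\|_1,\qquad \sigma(w)=w_1+w_2,\qquad
\Phi(T)=c_\gamma(T)+2c_\tau(T)=\sum_{e\in T}(f_T(e)+2)\,c_e .
\]

\begin{example}\label{ex:core}
Let $p=1$. Let $a,a',b,b'$ lie within Manhattan distance $1/100$ of the respective points of
\[
K=\{(0,1),\,(1,0),\,(2,4),\,(4,2)\}.
\]
Let $u$ be smaller than all four points in both coordinates. Consider the trees on these five points that are rooted at $u$ and in which $u$ has a single child $w$. Up to the constant $-6\sigma(u)$, the value of $\Phi$ is $6\sigma(w)$ plus the terms of the three remaining edges.

At the unperturbed positions we have $|aa'|=2$ and $|bb'|=4$, and the other four distances equal $5$. The two stars with centre $w\in\{a,a'\}$ have value $6+3\cdot12=42$. Every other tree has value at least $44$:
\begin{itemize}
\item If $w\in\{b,b'\}$, the value is at least $36+3\cdot11$.
\item If $w\in\{a,a'\}$ and $bb'$ is used, an edge of length $5$ has load at least two. The value is at least $6+3\cdot4+4\cdot5+3\cdot2=44$.
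\item In the remaining trees, the three edges have total length at least $12$, and one has load at least two. The value is at least $6+36+2=44$.
\end{itemize}
The perturbation changes each value by at most $(6+3\cdot5\cdot2)/100<1$. Hence only the two stars can minimize $\Phi$. For every admissible perturbation, the star with centre $a$ has value
\[
6\sigma(a)+3|aa'|+3(\sigma(b)-\sigma(a))+3(\sigma(b')-\sigma(a))
=3\bigl(|aa'|+\sigma(b)+\sigma(b')\bigr).
\]
This is symmetric in $a$ and $a'$, so both stars are optimal. However, moving the centre from $a$ to $a'$ changes $c_\tau$ by $\sigma(a)-\sigma(a')$.
\end{example}

Many independent choices of this kind produce a large non-dominated set. Our first theorem shows that for $1<p<\infty$ a large non-dominated set is unlikely to arise in any way.

\begin{theorem}\label{thm:upper}
For every $1<p<\infty$ there is a constant $C_p$ with the following property. Fix $\rho\in(0,\infty]$ and a family $\mathcal S$ of spanning trees of the complete graph on $V$. Let the locations be $\phi$-smooth, and let the feasible trees be the members of $\mathcal S$ contained in $G_\rho$. Then, for all $0<\theta<1$,
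\[
\Pr\bigl[\,|\YN|>(n\phi/\theta)^{C_p}\,\bigr]\le\theta .
\]
\end{theorem}

With $\rho=\infty$, the theorem applies to the BCTP on any graph chosen independently of the locations. The family $\mathcal S$ may also encode side constraints such as degree bounds. Standard normal locations are covered as well: condition on all points lying in a square of side $O(\sqrt{\ln(n/\theta)})$ and rescale.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds for $p\in\{1,\infty\}$.
\begin{enumerate}
\item[(a)] For independent uniform points in the unit disc, the BCTP on the complete graph has at least $2^{\sqrt n/(\ln n)^C}$ supported non-dominated points with high probability.
\item[(b)] Let $4\sqrt{\ln n/n}\le\rho\le n^{-1/2+o(1)}$. For independent uniform points in the unit square, the BCTP on $G_\rho$ has at least $2^{n/(n\rho^2)^C}=2^{n^{1-o(1)}}$ supported non-dominated points with high probability.
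\item[(c)] For all locations in the plane and all graphs, $|\YN|\le2^{8n+4}$.
\end{enumerate}
\end{theorem}

Taking $\theta=1/n$ in Theorem~\ref{thm:upper} gives a classification of the $\ell_p$-norms.

\begin{corollary}
Fix $p\in[1,\infty]$ and consider the complete graph on independent uniform points in the unit disc. Then $|\YN|$ is bounded by a polynomial in $n$ with high probability if and only if $1<p<\infty$.
\end{corollary}

\subsection{A Polynomial Bound}\label{sec:upper}

Fix $1<p<\infty$. We show that many efficient trees are unlikely to have almost the same outcome vector. This strategy descends from the isolation lemma of \citet{MVV}. Comparing several solutions whose differences form a triangular system is an idea from \citet{RT} and \citet{MO}.

Those proofs group solutions by their values on a few variables. Here, moving one point changes all incident costs, and a tree can use these edges in exponentially many ways. We therefore group trees only by \emph{approximate} derivatives. This suffices because any two trees have a vertex whose motion favours one of them in both objectives.

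\subsubsection{Comparing Two Trees}

A \emph{pattern} $\pi=(v,u_1,u_2,u_3,\alpha,\beta)$ consists of four distinct vertices and two vectors $\alpha\in\{-n,\dots,n\}^3$ and $\beta\in\{-1,0,1\}^3\setminus\{0\}$ such that $\alpha_i\beta_i\ge1$ whenever $\beta_i\ne0$. We call $v$ its \emph{centre}. The number of patterns is $Q=O(n^7)$.

Let $\chi_T$ be the incidence vector of $T$. A pair $(T,T')$ \emph{has pattern} $\pi$ if
\[
(f_T-f_{T'})(vu_i)=\alpha_i,\qquad(\chi_T-\chi_{T'})(vu_i)=\beta_i\qquad(i=1,2,3),
\]
and $f_T=f_{T'}$ on all other edges at $v$. In this case, $F_T-F_{T'}$ is the sum of
\[
\Delta_\pi(x)=\sum_{i=1}^3(\alpha_i,\beta_i)\,\|x_v-x_{u_i}\|_p
\]
and a function that does not depend on $x_v$.

\begin{lemma}\label{lem:pattern}
Every pair of distinct spanning trees has a pattern.
\end{lemma}

\begin{proof}
In each of $T$ and $T'$, send one unit of flow from the root to every other vertex. The difference of the two flows is a circulation. Let $H$ be its support. Then $H$ has minimum degree at least two, and it contains every edge on which $f_T\ne f_{T'}$.

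Let $W\subseteq V(H)$ be the set of endpoints of the edges that lie in exactly one of the trees. The edges of $H$ split into the forest $H\cap T$ and the forest $T'\setminus T$, whose vertices lie in $W$. Hence $|E(H)|\le(|V(H)|-1)+(|W|-1)$, and
\[
\sum_{v\in W}(\deg_Hv-2)\le\sum_{v\in V(H)}(\deg_Hv-2)\le2|W|-4 .
\]
Thus some $v\in W$ has degree at most three in $H$. Choose $u_1,u_2,u_3$ so that they include its neighbours in $H$. Since $v\in W$, we have $\beta\ne0$. An edge of only one tree has positive load in that tree and load zero in the other, which gives the sign condition.
\end{proof}

Let $g(z)$ be the gradient of $\|z\|_p$ at $z\neq0$. Its components are $\operatorname{sgn}(z_i)(|z_i|/\|z\|_p)^{p-1}$. Thus $\|g(z)\|\le\sqrt2$, and $g(z)$ lies on the unit circle of $\ell_q$, where $q=p/(p-1)$. The formula also shows that $g(z)$ and the direction $z/\|z\|$ are H\"older continuous functions of each other.

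\begin{lemma}\label{lem:small}
There is $\omega=\omega(p)\in(0,1]$ such that the following holds. If $z$ has a density on $[-2,2]^2$ bounded by $\phi$, then for all $A\in\R^2\setminus\{0\}$, $B\in\R$ and $s>0$,
\[
\Pr\bigl[\,|\langle A,g(z)\rangle-B|\le s\,\bigr]=O\bigl(\phi\,(s/\|A\|)^\omega\bigr).
\]
\end{lemma}

\begin{proof}
We may assume $\|A\|=1$ and $s\le1$. The $\ell_q$-circle consists of eight arcs. Up to signs and an exchange of coordinates, each is the graph of $\psi(t)=(1-t^q)^{1/q}$ on $[0,2^{-1/q}]$. For $t>0$ in this range,
\[
|\psi'(t)|\le1,\qquad-\psi''(t)=(q-1)t^{q-2}(1-t^q)^{1/q-2}\ge(q-1)t^q .
\]
Consider the set of $t$ with $|A_1t+A_2\psi(t)-B|\le s$. If $|A_2|\le1/2$, the function inside the modulus has a derivative of modulus at least $1/3$, so the set is an interval of length $O(s)$. Otherwise the function is convex or concave, and the set consists of at most two intervals. On the right half of such an interval, of length $\ell$ say, the second derivative has modulus $\Omega(\ell^q)$. A second difference with step $\ell/4$ then gives $\ell^{q+2}=O(s)$.

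Hence $g(z)$ must lie in one of at most $16$ arcs of length $O(s^{1/(q+2)})$. By H\"older continuity, $z$ lies in one of at most $16$ cones of angle $O(s^\omega)$, for a suitable $\omega$. Each cone meets $[-2,2]^2$ in area $O(s^\omega)$.
\end{proof}

For $0<\xi\le1$, call the locations \emph{$\xi$-generic} if the following conditions hold.
\begin{enumerate}
\item[(G1)] Every Euclidean distance between two vertices is at least $\xi$ and differs from $\rho$ by at least $\xi$.
\item[(G2)] For every pattern $\pi$ with centre $v$, there is a unit vector $\nu$ such that both components of $\Delta_\pi$ have derivative at least $\xi$ when $x_v$ moves in direction $\nu$.
\end{enumerate}

\begin{lemma}\label{lem:generic}
The locations fail to be $\xi$-generic with probability $O(n^8\phi\,\xi^{\omega/2})$.
\end{lemma}

\begin{proof}
Condition (G1) fails with probability $O(n^2\phi\xi)$. For (G2), fix a pattern and condition on $x_v$. The vectors $g_i=g(x_v-x_{u_i})$ are then independent. Write $g_\alpha=\sum_i\alpha_ig_i$, and similarly for other coefficient vectors. The two gradients in (G2) are $g_\alpha$ and $g_\beta$.

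If $\alpha$ and $\beta$ are linearly independent, put $\alpha'=\alpha$. Otherwise $\alpha=\mu\beta$ with $\mu\ge1$, and we let $\alpha'$ be a standard basis vector independent of $\beta$. The integers $k_{ij}=\alpha'_i\beta_j-\alpha'_j\beta_i$ are not all zero. After renumbering, $k_{12}\ne0$. We have
\[
\det(g_{\alpha'},g_\beta)=\det(g_1,A)+k_{23}\det(g_2,g_3),\qquad A=k_{12}g_2+k_{13}g_3 .
\]
Put $s=9n\xi$. Apply Lemma~\ref{lem:small} to the first coordinate of $A$, with $g_3$ fixed. This gives $\Pr[\|A\|\le\sqrt s]=O(\phi s^{\omega/2})$. Next, fix $g_2$ and $g_3$ with $\|A\|>\sqrt s$ and apply the lemma to $g_1$. Together, these bounds show that $|\det(g_{\alpha'},g_\beta)|>s$ except with probability $O(\phi s^{\omega/2})$.

In that case, the system $\langle g_{\alpha'},y\rangle=\langle g_\beta,y\rangle=1$ has a solution with
\[
\|y\|=\frac{\|g_{\alpha'}-g_\beta\|}{|\det(g_{\alpha'},g_\beta)|}\le\frac{3\sqrt2\,(n+1)}{9n\xi}\le\frac1\xi .
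\]
For either choice of $\alpha'$ we have $\langle g_\alpha,y\rangle\ge1$, so $\nu=y/\|y\|$ satisfies (G2). A union bound over the $Q$ patterns completes the proof.
\end{proof}

\subsubsection{Excluding Clusters of Efficient Trees}

A \emph{$\delta$-cluster} is a set of $Q+2$ efficient trees whose outcome vectors have pairwise $\ell_\infty$-distance at most $\delta$.

\begin{lemma}\label{lem:cluster}
For $0<\delta\le1$, the probability that the locations are $\xi$-generic and admit a $\delta$-cluster is at most $\phi^2\delta\,(n/\xi)^{O(1)}$.
\end{lemma}

\begin{proof}
\emph{Three trees and two vertices.} Take any tree $T_1$ of a cluster. By Lemma~\ref{lem:pattern} and the pigeonhole principle, the cluster contains two further trees $T_0\neq T_2$ such that $(T_1,T_0)$ and $(T_1,T_2)$ have the same pattern $\pi_1$. Let $v'$ be its centre. Then $T_0$ and $T_2$ have equal loads on all edges at $v'$, so $F_{T_2}-F_{T_0}$ does not depend on $x_{v'}$. The pair $(T_2,T_0)$ has a pattern $\pi_2$, whose centre $v''$ must differ from $v'$. We call $(T_0,T_1,T_2)$ a \emph{witness} for $(\pi_1,\pi_2)$.

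There are at most $Q^2$ pairs of patterns. Fix one, and condition on all locations except $t=(x_{v'},x_{v''})\in[-1,1]^4$. The density of $t$ is at most $\phi^2$.

\emph{Cells.} The loads at a vertex sum to at most $2n$ in any tree. Hence the gradient of either component of $F_T$ with respect to one location has norm at most $3n$. Put
\[
\eta=\frac{\xi^2}{112\,n}.
\]
Partition $[-1,1]^4$ into $(n/\xi)^{O(1)}$ congruent cubes, called cells, and keep those that contain a generic point. By (G1) and the H\"older continuity of $g$, the cells can be taken so small that the following holds on each kept cell.
\begin{enumerate}
\item[(i)] All distances are at least $\xi/2$, and $G_\rho$ is constant. Hence the set of feasible trees is constant.
\item[(ii)] For every tree $T$, the gradient of each component of $F_T$ with respect to $t$ varies by at most $\eta/2$.
\item[(iii)] There are fixed unit vectors $\nu_1,\nu_2$ such that both components of $\Delta_{\pi_i}$ have derivative at least $\xi/2$ when the centre of $\pi_i$ moves in direction $\nu_i$.
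\end{enumerate}
The vectors in (iii) are those given by (G2) at one generic point of the cell.

\emph{Types.} Given a witness at $t$, round the entries of the Jacobian of $F_{T_0}$ at $t$ to the nearest multiples of $\eta/4$. Call the resulting $2\times4$ matrix $J$. Each of its rows is within $\eta$ of the corresponding gradient throughout the cell. There are $O(n/\eta)^8$ possible matrices.

The difference between the two components of $F_{T_0}(t)-Jt$ has modulus $O(n^2)$. It therefore lies in one of $O(n^2/\delta)$ fixed intervals of length $\delta$. The \emph{type} of the witness consists of the cell, the matrix $J$ and this interval. There are at most $(n/\xi)^{O(1)}/\delta$ types.

Fix a type, and let $\mathcal B$ be the set of points $t$ that have a witness of this type. Suppose that $t,\tilde t\in\mathcal B$ satisfy $\tilde t-t=(s_1\nu_1,s_2\nu_2)$, and put $r=|s_1|+|s_2|$. We claim that
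\begin{equation}\label{eq:diam}
r\le112\,n\delta/\xi^2 .
\end{equation}

\emph{Proof of the claim.} Let $(T_0,T_1,T_2)$ and $(\tilde T_0,\tilde T_1,\tilde T_2)$ be the witnesses at $t$ and $\tilde t$. They need not have a tree in common. The two components of
\[
D=F_{\tilde T_0}(\tilde t)-F_{T_0}(t)-J(\tilde t-t)
\]
differ by at most $\delta$. Since $J$ approximates the Jacobians of both $F_{T_0}$ and $F_{\tilde T_0}$, the vector $F_{\tilde T_0}-F_{T_0}$ is within $\ell_\infty$-distance $\eta r$ of $D$, both at $t$ and at $\tilde t$.

At $t$, this vector has a non-negative component, because $T_0$ is efficient there. At $\tilde t$, it has a non-positive component, because $\tilde T_0$ is efficient there. Thus $\max_jD_j\ge-\eta r$ and $\min_jD_j\le\eta r$. It follows that $\|D\|_\infty\le\delta+\eta r$, and hence
\begin{equation}\label{eq:close}
\|F_{\tilde T_0}-F_{T_0}\|_\infty\le\delta+2\eta r\qquad\text{at both $t$ and $\tilde t$.}
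\end{equation}

Now move from $t$ to $\tilde t$, shifting first $v'$ and then $v''$. This path stays in the cell. Suppose that $s_2\le0$. The first shift leaves $F_{T_2}-F_{T_0}$ unchanged. By (iii), the second lowers both of its components by at least $\xi|s_2|/2$. By \eqref{eq:close}, both components of $F_{T_2}(\tilde t)-F_{\tilde T_0}(\tilde t)$ are therefore at most $2\delta+2\eta r-\xi|s_2|/2$. Since $\tilde T_0$ is efficient at $\tilde t$,
\begin{equation}\label{eq:s2}
\xi|s_2|/2\le2(\delta+\eta r).
\end{equation}
If $s_2>0$, exchanging the roles of $t$ and $\tilde t$ gives the same inequality.

Similarly, if $s_1\le0$, the first shift lowers both components of $F_{T_1}-F_{T_0}$ by at least $\xi|s_1|/2$. The second shift changes them by at most $6n|s_2|$. Hence
\begin{equation}\label{eq:s1}
\xi|s_1|/2\le2(\delta+\eta r)+6n|s_2| ,
\end{equation}
and the case $s_1>0$ again follows by symmetry. Combining \eqref{eq:s2} and \eqref{eq:s1} gives
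\[
r\le\frac{56n}{\xi^2}(\delta+\eta r)=\frac{56n\delta}{\xi^2}+\frac r2 ,
\]
which proves \eqref{eq:diam}.

\emph{Conclusion.} By \eqref{eq:diam}, every plane parallel to $(\nu_1,0)$ and $(0,\nu_2)$ meets $\mathcal B$ in a set of area $O(n^2\delta^2/\xi^4)$. By Fubini's theorem, $\Pr[t\in\mathcal B]=O(\phi^2n^2\delta^2/\xi^4)$. Summing over all types and pairs of patterns costs a factor $(n/\xi)^{O(1)}/\delta$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose first $\xi$ and then $\delta$ as sufficiently high constant powers of $\theta/(n\phi)$. By Lemmas~\ref{lem:generic} and~\ref{lem:cluster}, there is no $\delta$-cluster with probability at least $1-\theta$.

For two non-dominated points $y\ne y'$, the components of $y-y'$ have opposite signs. Their values of $c_\gamma-c_\tau$ thus differ by exactly $\|y-y'\|_1$. These values lie in $[0,4n^2]$. In the absence of a cluster, an interval of length $\delta$ contains at most $Q+1$ of them. Therefore $|\YN|\le(Q+1)(4n^2/\delta+1)$, which is of the required form.
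\end{proof}

\subsection{Intractability of Random Instances}\label{sec:lower}

A rotation by $45^\circ$ turns $\ell_\infty$ into a multiple of $\ell_1$ and preserves $G_\rho$. We may thus assume $p=1$, provided that we allow a rotated square in part (b). We identify vertices with their locations. We assume that all coordinates are linearly independent over $\mathbb Q$, which holds almost surely.

Fix a spanning tree $T$ of $G_\rho$ that minimizes $\Phi$. We will find many copies of Example~\ref{ex:core} as subtrees of $T$. Local patterns that force alternatives in a global optimum are familiar from first-passage percolation, see, e.g., \citet{SZ}. Here the difficulty is that arbitrarily many cables to other vertices may pass through a pattern.

\subsubsection{Forcing a Choice}

Let $d(v)$ be the root distance of $v$ in $T$. Every vertex counts as its own descendant. If $z$ has parent $w$, and a neighbour $u$ of $z$ in $G_\rho$ is not a descendant of $z$, then $u$ can replace $w$ as the parent. Optimality of $T$ gives
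\begin{equation}\label{eq:exchange}
f_T(wz)\bigl(d(u)+|uz|-d(z)\bigr)+2\bigl(|uz|-|wz|\bigr)\ge0 .
\end{equation}

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item[(a)] Every edge $uz$ of $G_\rho$ satisfies $d(z)\le d(u)+3|uz|$.
\item[(b)] The axis-parallel rectangle spanned by an edge of $T$ contains no third vertex.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $d(z)>d(u)+|uz|$, then \eqref{eq:exchange} applies and gives $d(z)-d(u)-|uz|\le2|uz|$.

(b) Let $w$ be the parent of $z$, and let $u$ be a third vertex in their rectangle. Then $wu$ and $uz$ are edges of $G_\rho$, and $|wu|+|uz|=|wz|$. If $d(u)\le d(w)+|wu|$, then $u$ is not a descendant of $z$, and \eqref{eq:exchange} is violated. Otherwise $u$ is not an ancestor of $w$. Make $w$ the parent of $u$, and then make $u$ the parent of $z$. No root distance increases, and $c_\tau$ drops by the length of the former parent edge of $u$. This contradicts optimality.
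\end{proof}

We now define a gadget. Put $M=50$ and $s=10^{-6}$, and recall the set $K$ from Example~\ref{ex:core}. For $(i,j)\in\{1,\dots,M\}^2$, the \emph{site} at $(i,j)$ consists of the two \emph{cores}
\[
(i,j)+\bigl((s,s)+s^2K\bigr)\qquad\text{and}\qquad(i,j)-\bigl((s,s)+s^2K\bigr).
\]
The $k=8M^2$ points of the sites are the \emph{inner points}. The gadget also has the four \emph{corners} $\{0,M+1\}^2$, so it has $N=k+4$ points in total. With $I=[-1,M+2]$, its \emph{frame} is $I\times I$ and its \emph{cross} is $(I\times\R)\cup(\R\times I)$.

A \emph{copy} is a set of $N$ vertices obtained by moving each gadget point by a Manhattan distance of at most $s^2/100$, and then scaling and translating the whole gadget, together with its frame and cross. A copy is \emph{clean} if
\begin{itemize}
\item its vertices are pairwise adjacent in $G_\rho$ and do not include the root,
\item its frame contains no other vertex, and
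\item every child of one of its vertices either belongs to the copy or lies outside its cross.
\end{itemize}

\begin{lemma}\label{lem:force}
If there are $m$ pairwise disjoint clean copies, then there are at least $2^m$ supported non-dominated points.
\end{lemma}

\begin{proof}
Consider one clean copy, in the coordinates of the gadget. The rectangle spanned by an inner point and a point outside the cross contains a corner. By Lemma~\ref{lem:local}(b), all children of inner points therefore belong to the copy. Call an inner point \emph{light} if no corner is among its descendants. All descendants of a light point are light inner points, so there are at most $k$ of them.

\emph{Some site is entirely light.} Consider the root path of a corner, and let $w$ and $w'$ be its first and last inner points, if there are any. By Lemma~\ref{lem:local}(a), the subpath between them has length $d(w')-d(w)\le3|ww'|\le6M$. Distinct sites are at distance at least $1/2$, so the path meets at most $12M+1$ sites. The four corners account for at most $48M+4<M^2$ sites.

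\emph{Light entries are unique.} Let $Z$ be a site or a core. An \emph{entry} of $Z$ is a point of $Z$ whose parent lies outside $Z$. Since $Z$ does not contain the root, it has an entry. A site has diameter at most $5s$ and distance at least $1/2$ from all other vertices. For a core, the corresponding bounds are $6s^2$ and $3s$. In both cases, the distance exceeds $2k+1$ times the diameter.

Let $z$ be a light entry of $Z$, with parent $w$. Suppose that some $u\in Z$ is not a descendant of $z$. Then \eqref{eq:exchange} and Lemma~\ref{lem:local}(a) give
\[
2|wz|\le2|uz|+4k|uz| ,
\]
which contradicts the separation of $Z$. Hence all points of $Z$ descend from $z$ and are light. Any other entry would be light as well, so $z$ would in turn descend from it. Thus $z$ is the only entry.

\emph{Some core is a subtree.} Among the entirely light sites, choose one whose entry has the largest root distance. None of its points has a child outside the site. Indeed, such a child would be a light entry of another site, which would then be entirely light and have a more distant entry.

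Let $B'$ be the core that contains the entry of the chosen site, and let $B$ be the other core. The unique entry of $B$ has its parent $u$ in $B'$, since the site has only one entry. No point of $B$ has a child in $B'$, since $B'$ has only one entry. Hence $B$ is attached to the rest of $T$ by a single edge, which leads to $u$.

After scaling, translating and possibly reflecting in the origin, $B$ and $u$ are positioned as in Example~\ref{ex:core}. Rearranging this subtree does not change the load of any other edge. Hence $T$ contains one of the two stars on $B$. Switching to the other star preserves $\Phi$ and changes $c_\tau$ by $\pm(\sigma(a)-\sigma(a'))$, where $a$ and $a'$ are the two possible centres in the original coordinates.

The switches in different copies involve disjoint sets of edges and can be combined freely. This gives $2^m$ minimizers of $\Phi$. Their trench costs are pairwise distinct, because the coordinates are linearly independent over $\mathbb Q$.
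\end{proof}

\subsubsection{Finding Clean Copies}

Let the points be uniform in the disc or in the possibly rotated square. Let $R=R(n)$ satisfy $nR^2\to\infty$. A \emph{window} is an axis-parallel square of side $4R$ such that the $\ell_\infty$-ball of radius $R/10$ about its centre lies in the domain.

Place the origin of the gadget at the centre of the window, and scale the gadget by $\zeta=1/(nR)=o(R)$. The window is \emph{good} if the vertices in its intersection with the cross form exactly one copy of the gadget in this position, and the root is not in the window. For large $n$, this copy is clean provided that its vertices are pairwise adjacent and
\begin{equation}\label{eq:short}
\|z-w\|_\infty\le R\quad\text{for every vertex $w$ of the copy and every child $z$ of $w$.}
\end{equation}

\begin{lemma}\label{lem:windows}
Fix $m$ disjoint windows and put $\mu=m(nR^2)^{-N}$. If $\mu/\ln n\to\infty$, then $\Omega(\mu)$ of them are good with high probability.
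\end{lemma}

\begin{proof}
The root spoils at most one window, so we ignore it. Replace the other vertices by a uniform Poisson process with $n$ expected points. Each of the $N$ disjoint balls in which the gadget points may lie contains $\Theta(n\zeta^2)=\Theta(1/(nR^2))$ points in expectation. The intersection of the cross with the window contains $O(n\zeta R)=O(1)$ points in expectation. Hence a window is good with probability $\Omega((nR^2)^{-N})$, independently of the other windows.

By the Chernoff bound, the assertion fails with probability $e^{-\Omega(\mu)}$. Conditioning on exactly $n$ points recovers the original model and multiplies this probability by at most $O(\sqrt n)$.
\end{proof}

In $G_\rho$, condition \eqref{eq:short} holds with $R=\rho$. In the complete graph, we derive it from optimality near the boundary of the disc. The proof adds a shortcut and passes to a shortest path tree, a step also used by \citet{KRY}. Put
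\[
h=6\sqrt{\ln n/n},\qquad\kappa=100\,h\ln n .
\]
By reflecting in the axes, we may assume that both coordinates of $v_0$ are non-positive.

\begin{lemma}\label{lem:boundary}
For the complete graph on uniform points in the unit disc, the following holds with high probability. If a vertex $w$ satisfies $w_1,w_2\ge0.6$ and $\|w\|\ge1-2\kappa$, then every child $z$ of $w$ in $T$ satisfies $\|z-w\|_\infty\le5\kappa$.
\end{lemma}

\begin{proof}
Consider a grid of mesh $h/2$. At most $n$ of its cells lie inside the disc, and each is empty with probability at most $n^{-9/\pi}$. So with high probability, every axis-parallel square of side $h$ inside the disc contains a vertex, and also $\|v_0\|\le1-h$. Assume both, and let $n$ be large.

\emph{Detours are short.} Let $y$ be a point with $y_1,y_2\ge1/2$ and $\|y\|\le1-h$. We show that there is a vertex $u$ with
\begin{equation}\label{eq:detour}
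|uy|\le h\qquad\text{and}\qquad d(u)\le|v_0u|+80\,h\ln n .
\end{equation}
Put $L=\lfloor1/(4h)\rfloor$ and $u^0=v_0$. For $i=1,\dots,L$, choose a vertex $u^i$ in the square of side $h$ centred at $v_0+\frac iL(y-v_0)$. These squares lie in the disc. Each coordinate increases by between $h$ and $10h$ from $u^{i-1}$ to $u^i$. Let $\lambda_i=d(u^i)-|v_0u^i|$, so that $\lambda_0=0$.

For $i<L$, add the path $u^i,\dots,u^L$ to $T$ and take a shortest path tree of the union. The trench cost grows by at most $20h(L-i)$, and no root distance grows. Since the chain is monotone, the root distance of $u^j$ drops by at least $\lambda_j-\lambda_i$ for each $j>i$. Optimality of $T$ gives
\[
\sum_{j>i}\max\{\lambda_j-\lambda_i,0\}\le40h(L-i).
\]
Hence one of the last $\lceil(L-i)/2\rceil$ indices $j$ satisfies $\lambda_j\le\lambda_i+80h$. For this index, $L-j<(L-i)/2$. Starting at $i=0$, we reach $L$ in at most $1+\log_2L\le\ln n$ such steps. Thus $u=u^L$ satisfies \eqref{eq:detour}.

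\emph{Children are close.} Suppose that a child $z$ of $w$ has $z_1\le w_1-\kappa$. The point $y=w-(\kappa,0)$ has coordinates at least $1/2$, and $\|y\|^2\le1-1.2\kappa+\kappa^2\le(1-h)^2$. The vertex $u$ from \eqref{eq:detour} satisfies
\[
|uz|\le|wz|-\kappa+h<|wz|,\qquad d(u)\le|v_0w|-\kappa+h+80\,h\ln n<d(w).
\]
In particular, $u$ is not a descendant of $z$, and \eqref{eq:exchange} is violated. Thus $z_1>w_1-\kappa$, and likewise $z_2>w_2-\kappa$.

Since $z$ lies in the disc, $\langle w,z-w\rangle\le\|w\|-\|w\|^2\le2\kappa$. It follows that $w_i(z_i-w_i)\le3\kappa$, and hence $z_i-w_i\le5\kappa$, for $i=1,2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take $R=5\kappa$, so that $nR^2=\Theta(\ln^3n)$. On the circle of radius $1-\kappa$, consider the arc on which both coordinates are at least $0.65$. It carries the centres of $\Omega(1/R)$ disjoint windows. By Lemma~\ref{lem:windows}, with high probability $\Omega(\sqrt n/(\ln n)^{3N+3/2})$ of them are good. The vertices of their copies are within distance $o(\kappa)$ of the arc, so Lemma~\ref{lem:boundary} gives \eqref{eq:short}. These copies are therefore clean, and Lemma~\ref{lem:force} applies.

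(b) Divide the square into $\lceil3/\rho\rceil^2$ equal cells. Each has area at least $(16/9-o(1))\ln n/n$, so with high probability none is empty. Vertices in the same cell or in cells with a common side are adjacent. Hence $G_\rho$ is connected, and $T$ exists.

Take $R=\rho$. The square contains $\Omega(\rho^{-2})$ disjoint windows. By Lemma~\ref{lem:windows}, with high probability $\Omega(n/(n\rho^2)^{N+1})$ of them are good. Their copies have diameter $o(\rho)$ and satisfy \eqref{eq:short}. They are clean, and Lemma~\ref{lem:force} applies again. In both parts, $C=3N+2$ suffices.

(c) Expanding the absolute values writes the trench cost of any tree as an integer combination of the $2n+2$ coordinates. The moduli of the coefficients sum to at most $4n$. There are at most $2^{2n+2}\binom{6n+2}{2n+2}\le2^{8n+4}$ such coefficient vectors, and distinct non-dominated points have distinct trench costs.
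\end{proof}

\section{Concluding Remarks}

Whether random locations remove the intractability of the BCTP depends on the norm. For Euclidean distances they do. An exact method that solves one scalarization per non-dominated point, such as the $\epsilon$-constraint method, then needs only polynomially many scalarizations with high probability, although each of them may still be hard. For Manhattan distances, uniform points in a disc already give a non-dominated set that cannot be listed in polynomial time. The points we construct all lie on one line of the form $c_\gamma+2c_\tau=\text{const}$.

Both results are asymptotic and concern unrounded costs. The constants $C_p$ and $C$ are large and have not been optimized. The lower bound therefore does not conflict with the small non-dominated sets that \citet{LS} observe on instances with $25$ vertices.

Two questions remain open. Theorem~\ref{thm:upper} is a tail bound, and it does not give a polynomial bound on the expectation of $|\YN|$. Theorem~\ref{thm:lower} does not cover the complete graph on uniform points in an axis-parallel square with Manhattan distances. A lower bound of $2^{n^{1-o(1)}}$ would follow in that case if, with high probability, some minimizer of $\Phi$ had no edge longer than $n^{-1/2+o(1)}$.

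\end{document}
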